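# One Arm and Two Time Slots Make Blocking Bandits as Hard as Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a blocking bandit, two plays of the same arm must be at least $d$ rounds apart. Cesa-Bianchi, Honda, Kuroki, Miyauchi, and Zierahn showed that the minimax regret against $d$-periodic policies grows as $T^{2/3}$, up to logarithmic factors. We give a short, self-contained proof of both directions. The lower bound rests on one observation: a player cannot move an arm to an earlier slot of the period without skipping a period. This yields regret $\Omega\big(d^{1/3}(T/\log(2T/d))^{2/3}\big)$ for all $K>d\ge2$ and $T\ge d$. The upper bound keeps the original dependence on $K$ and $d$, and replaces the construction of intermediate matchings with a greedy rule. The original lower bound is printed without a logarithm. Using a converse reduction and a recent theorem of Gan, we show that the logarithm is necessary and that our power of it is optimal.

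**Keywords:** Blocking bandits, switching costs, regret lower bounds.

## 1. Introduction

Many sequential decision problems involve resources that need time to recover after use. Blocking bandits (Basu et al., 2019) model this by withdrawing an arm for some rounds each time it is played. Cesa-Bianchi et al. (2026a) studied the version with $K$ arms, adversarial losses, a common blocking time $d$, and $d$-periodic comparators. Their main result identifies $2/3$ as the exponent of $T$ in the minimax regret $R_T^\star$. It consists of a reduction from bandits with switching costs (BSC), the resulting lower bound, and an efficient algorithm (their Theorem 6, Corollary 7, and Theorem 11).

This paper proves that result in the following form: for all $K>d\ge2$ and $T\ge d$,

$$
\frac{1}{3000}\cdot\frac{d^{1/3}\,T^{2/3}}{\log_2^{2/3}(2T/d)}\;\le\;R_T^\star\;\le\;10\left(\frac{d^2K}{\min\{d,K-d\}}\right)^{1/3}T^{2/3}, \tag{1}
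$$

and an efficient algorithm attains the upper bound. The proof of (1) assumes no earlier regret bound. In particular, we prove the BSC lower bound that the original argument imports.

The logarithm in (1) needs a comment, since Cesa-Bianchi et al. (2026a) state their lower bound as $\Omega(d^{1/3}T^{2/3})$. The theorem they invoke (Dekel et al., 2014, Theorem 2) has the logarithm of the horizon in its denominator. Their argument therefore gives order $d^{1/3}T^{2/3}/\log(T/d)$, which is slightly weaker than (1). We do not prove the logarithm-free statement. Section 5 shows that it is false, given the BSC upper bound of Gan (2026).

Appendix A compares the proofs and lists the ideas we borrow.

**Technical challenges.** A lower bound has to turn a feasibility constraint into a price for switching. The original reduction represents the two BSC actions by two *arms*. It adds a companion round in which the unused arm is parked, and a penalty for playing any other arm. We represent the two actions by two *times* at which a single arm can be played, and all remaining losses equal one. This works directly for odd $d$ and for horizons not divisible by $d$.

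The better action must also be hidden using bounded losses. We use the multiscale random walk of Dekel et al. (2014), but do not require its whole path to stay in range. Being in range with constant probability in each round is enough, and Chebyshev's inequality gives this.

For the upper bound, the obstacle is moving between periodic schedules without playing a blocked arm. No plan is needed for this: whenever the scheduled arm is blocked, the player takes the available arm that comes last in a fixed order.

## 2. Problem Setting

Fix integers $K>d\ge2$ and $T\ge d$. Before play starts, an adversary fixes losses $\ell_t(i)\in[0,1]$ for $t\in[T]$ and $i\in[K]$. In round $t$ the player selects an arm $I_t$ that it did not select in the previous $d-1$ rounds, and observes only $\ell_t(I_t)$. Such arms are called *available*, and there are always at least $K-d+1$ of them.

For $r\in[d]$, round $(s-1)d+r$ is *slot* $r$ of *period* $s$. Let $\mathcal M$ be the set of injective maps $V:[d]\to[K]$, which we call *schedules*. The feasible $d$-periodic policies are those that play $V(r)$ in slot $r$ of every period, for some $V\in\mathcal M$. Writing $L_T(V)$ for the total loss of this policy, the regret is

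$$
R_T=\mathbb E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\min_{V\in\mathcal M}L_T(V).
$$

The minimax regret $R_T^\star$ is the infimum over randomized strategies of the supremum of $R_T$ over losses.

A two-action *BSC instance* is a sequence $f=(f_1,\dots,f_n)$ of maps $f_s:\{0,1\}\to[0,1]$. A *deterministic BSC strategy* chooses $X_s\in\{0,1\}$ as a function of $f_1(X_1),\dots,f_{s-1}(X_{s-1})$. We set $X_0=0$, let $S$ be the number of $s\in[n]$ with $X_s\ne X_{s-1}$, and define

$$
Q(f,X)=\sum_{s=1}^n f_s(X_s)-\min_{x\in\{0,1\}}\sum_{s=1}^n f_s(x)+(S-1)_+ .
$$

This is the regret with unit switching costs when the first switch is free. The usual BSC regret lies between $Q$ and $Q+1$.

## 3. Lower Bound

To see the idea, take $d=2$ and suppose that only arm 1 ever has loss below one. In each period the player can play it early or late, but not both. After playing it late, the player cannot play it early in the next period. Going from late to early therefore forfeits the arm for one period, and this is the switching cost.

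For general $d$ we place $m=\lfloor d/2\rfloor$ copies side by side. Let $n=\lfloor T/d\rfloor$. Given BSC instances $f^1,\dots,f^m$ of length $n$, define

$$
\ell_t(j)=\begin{cases} f^j_s(x)/3 & \text{if } t=(s-1)d+2j-1+x \text{ with } j\in[m],\ s\in[n],\ x\in\{0,1\},\\ 1&\text{otherwise.}\end{cases} \tag{2}
$$

Slots $2j-1$ and $2j$ are the *early* and *late* slots of arm $j$. Let $X^j_s=1$ if arm $j$ is played in its late slot in period $s$, and let $X^j_s=0$ otherwise.

**Theorem 1** *Under the losses (2), every feasible sequence $I_1,\dots,I_T$ satisfies*

$$
\sum_{j=1}^m Q(f^j,X^j)\le 3\left(\sum_{t=1}^T\ell_t(I_t)-\min_{V\in\mathcal M}L_T(V)\right).
$$

*Moreover, for any blocking strategy and any $j\in[m]$, once the strategy's random seed and the instances $f^i$ with $i\ne j$ are fixed, $X^j$ is generated by a deterministic BSC strategy for $f^j$.*

**Proof** Call $3(1-\ell_t(I_t))$ the *gain* in round $t$. Fix $j\in[m]$ and drop the superscript. In period $s\in[n]$, arm $j$ gains $3-f_s(0)$ if played early, $3-f_s(1)$ if played late, and nothing elsewhere. It cannot be played in both slots. Call the period *missed* if it is played in neither, and let $M$ be the number of missed periods.

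If $X_{s-1}=1$ and $X_s=0$, then period $s$ is missed, because its early slot comes only $d-1$ rounds after the previous late slot. Switches alternate in direction, so $2M\ge(S-1)_+$. Since $3-f_s(X_s)\ge2$, the player's total gain from arm $j$ is at most

$$
\sum_{s=1}^n\big(3-f_s(X_s)\big)-2M\;\le\;3n-\sum_{s=1}^n f_s(X_s)-(S-1)_+ .
$$

Now take a schedule that puts each $j\in[m]$ in the better of its two slots and fills the other slots with distinct unused arms. It gains $3n-\min_x\sum_s f_s(x)$ from arm $j$. Arms outside $[m]$ gain nothing, so subtracting and summing over $j$ proves the inequality.

For the second claim, consider period $s$. If the player plays $j$ early, then $X_s=0$ and it sees $f_s(0)/3$. Otherwise it sees the constant 1 in the early slot, and its next choice determines $X_s$. It then sees $f_s(1)/3$ if $X_s=1$, and the constant 1 if $X_s=0$. Thus $X_s$ is decided before any value of $f_s$ is seen, and the only value that can be seen is $f_s(X_s)$. ■

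We next supply the instances. The walk and the divergence computation below are those of Dekel et al. (2014), and the rate is the one established by Gan (2026).

**Theorem 2** *Let $n\ge1$, let $h=\lfloor\log_2n\rfloor+1$, and let $A=(n/h)^{2/3}$. There is a random BSC instance $f$ of length $n$ on which every deterministic BSC strategy has $\mathbb E\,Q(f,X)\ge A/200$.*

**Proof** Set $\varepsilon=\frac13(nh^2)^{-1/3}$. Then $\varepsilon n=A/3$ and $\varepsilon^2h^2=1/(9A)$. Also $\varepsilon\le1\le A$.

*The instance.* Let $\rho(s)$ be obtained from $s$ by clearing its lowest nonzero binary digit. With $\xi_1,\dots,\xi_n$ independent $\mathcal N(0,1/h)$, put

$$
W_0=0,\qquad W_s=W_{\rho(s)}+\xi_s .
$$

Each $W_s$ is a sum of at most $h$ of these variables, so its variance is at most 1. Draw an independent uniform sign $\chi$, and let

$$
f_s(x)=\phi(W_s+\chi\varepsilon x),\qquad \phi(y)=\min\big\{1,\max\{0,\tfrac12+\tfrac y8\}\big\}.
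$$

Let $x^\star=0$ if $\chi=1$, and $x^\star=1$ if $\chi=-1$. The function $\phi$ is nondecreasing and has slope $1/8$ on $[-4,4]$. So $x^\star$ is never worse than the other action, and it is better by $\varepsilon/8$ whenever $|W_s|\le3$. Chebyshev's inequality gives $\mathbb P(|W_s|>3)\le1/9$, and hence

$$
\mathbb E\,Q\;\ge\;\frac\varepsilon8\sum_{s=1}^n\Big(\mathbb P(X_s\ne x^\star)-\frac19\Big)_+ +\;\mathbb E\,(S-1)_+ . \tag{3}
$$

*Information requires switches.* Let $Y_s=W_s+\chi\varepsilon X_s$, so that $Y_0=0$. The strategy observes $\phi(Y_s)$, so $X_s$ is a function of $Y_1,\dots,Y_{s-1}$. Let $\mathbb P_\pm$ be the law of $(Y_1,\dots,Y_n)$ given $\chi=\pm1$, and let $\delta$ be the total variation distance between these two laws. Under $\mathbb P_\pm$, conditionally on $Y_1,\dots,Y_{s-1}$,

$$
Y_s\sim\mathcal N\big(Y_{\rho(s)}\pm\varepsilon(X_s-X_{\rho(s)}),\,1/h\big).
$$

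The Kullback–Leibler divergence between these two Gaussians is $2\varepsilon^2h\,\mathbb I\{X_s\ne X_{\rho(s)}\}$.

If $X_s\ne X_{\rho(s)}$, then the interval $(\rho(s),s]$ contains a switch. These intervals have at most $h$ different lengths, and those of equal length are disjoint. Each switch thus lies in at most $h$ of them, so $\sum_s\mathbb I\{X_s\ne X_{\rho(s)}\}\le hS$. Pinsker's inequality and the chain rule give

$$
2\delta^2\le \mathrm{KL}(\mathbb P_\pm\,\|\,\mathbb P_\mp)\le2\varepsilon^2h^2\,\mathbb E_\pm S .
$$

Averaging over the two signs yields $\mathbb E\,S\ge9A\delta^2$.

*Conclusion.* If $\delta\ge1/2$, the last term of (3) is at least $9A/4-1\ge A$. If $\delta<1/2$, then for every $s$,

$$
\mathbb P(X_s\ne x^\star)=\tfrac12\big(\mathbb P_+(X_s=1)+\mathbb P_-(X_s=0)\big)\ge\tfrac{1-\delta}2\ge\tfrac14 .
$$

The first term of (3) is then at least $\frac{\varepsilon n}8\cdot\frac5{36}=\frac{5A}{864}\ge\frac A{200}$. ■

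Together, the two theorems give the left side of (1).

**Corollary 3** *For all $K>d\ge2$, all $T\ge d$, and every randomized strategy, there are losses in $[0,1]$ for which*

$$
R_T\ge\frac{d^{1/3}\,T^{2/3}}{3000\,\log_2^{2/3}(2T/d)} .
$$

**Proof** Draw $f^1,\dots,f^m$ as in Theorem 2, independently of each other and of the player's seed, and use the losses (2). Condition on the seed and on the instances other than $f^j$. By the second claim of Theorem 1 we may apply Theorem 2, which gives $\mathbb E\,Q(f^j,X^j)\ge A/200$. By the first claim, the regret averaged over the instances is at least $mA/600$, so some realization has at least this regret. Finally, $m\ge d/3$, $n\ge T/(2d)$, $h\le\log_2(2T/d)$, and $1800\cdot2^{2/3}<3000$. ■

## 4. Upper Bound via Greedy Transitions

As in Cesa-Bianchi et al. (2026a), a semi-bandit algorithm chooses one schedule for each batch of periods. What differs is how the player reaches that schedule.

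Given a target $V\in\mathcal M$, assign ranks $1,\dots,d$ to $V(1),\dots,V(d)$, and ranks $d+1,\dots,K$ to the other arms in order of index. The *greedy rule with target $V$* is:

> In slot $r$, play $V(r)$ if it is available. Otherwise fall back on the available arm of largest rank.

**Lemma 4** *Start the greedy rule at the beginning of a period, after any feasible history. Once $q=2\lceil d/(K-d)\rceil$ periods have elapsed, it plays exactly $V$ in every period.*

**Proof** Identify arms with their ranks, and number the periods from 0. We show by induction on $i$ that, from period $2i$ on, each arm $k\le\min\{d,i(K-d)\}$ is played in slot $k$ of every period. The case $i=0$ is vacuous, and the case $i=q/2$ is the lemma.

Assume the claim for some $i$ with $u=i(K-d)<d$. From period $2i+1$ on, each of the arms $1,\dots,u$ is available only in its own slot, where no fallback occurs. So at any fallback all available arms exceed $u$. There are at least $K-d+1$ of them, so the chosen arm exceeds $u+K-d$.

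Consequently, from period $2i+1$ on, an arm $k\le\min\{d,u+K-d\}$ is never played outside slot $k$. From period $2i+2$ on it is therefore available in slot $k$, and is played there. ■

We use the following guarantee of Audibert et al. (2014), which does not involve blocking. Appendix B contains a proof.

**Lemma 5** *Let $z_1,\dots,z_N\in[0,1]^{d\times K}$ be fixed in advance, and write $z_b(V)=\sum_r z_b(r,V(r))$. There is an efficient algorithm $\mathbb A$ that in step $b$ picks $V_b\in\mathcal M$, observes only the entries $z_b(r,V_b(r))$ for $r\in[d]$, and satisfies*

$$
\mathbb E\sum_{b=1}^N\big(z_b(V_b)-z_b(V)\big)\le2d\sqrt{2KN}\qquad\text{for all }V\in\mathcal M.
$$

---

**Algorithm 1** Batched semi-bandit with greedy transitions

**Input:** a batch length of $B\ge q$ periods.

For $b=1,\dots,N=\lfloor T/(dB)\rfloor$:

1. Get $V_b$ from $\mathbb A$.
2. Run the greedy rule with target $V_b$ for $B$ periods.
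3. For each slot $r$, report to $\mathbb A$ the total loss observed in that slot during the last $B-q$ periods, divided by $B$.

Play any available arms in the remaining rounds.

---

**Theorem 6** *For all $K>d\ge2$ and $T\ge d$, there is an efficient strategy with*

$$
R_T\le10\left(\frac{d^2K}{\min\{d,K-d\}}\right)^{1/3}T^{2/3}.
$$

**Proof** Let $U=(qdK)^{1/3}T^{2/3}$. Since $q\le4d/\min\{d,K-d\}$ and $6\cdot4^{1/3}<10$, it suffices to show $R_T\le6U$. If $T<qdK$, then every strategy has $R_T\le T<U$. Otherwise let $\beta=(q^2T/(dK))^{1/3}\ge q$, and run Algorithm 1 with $B=\lceil\beta\rceil\le2\beta$.

Let $z_b(r,i)$ be $1/B$ times the total loss of arm $i$ in slot $r$ over the last $B-q$ periods of batch $b$. These numbers do not depend on the player. By Lemma 4, the algorithm reports exactly the entries $z_b(r,V_b(r))$.

Lemma 5, scaled by $B$, bounds the regret in those periods. The first $q$ periods of the batches contribute at most $qdN$, and the leftover rounds at most $dB$. Hence

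$$
R_T\le2\sqrt{2dKBT}+\frac{qT}B+dB\le4\sqrt{dK\beta T}+\frac{qT}\beta+2d\beta .
$$

Here $\sqrt{dK\beta T}=qT/\beta=U$, and $T\ge qdK$ gives $d\beta\le U/K$. The total is at most $6U$. ■

This completes the proof of (1).

## 5. Discussion: The Logarithm Cannot Be Removed

Let $\mathcal V(N,k)$ be the minimax regret of $k$-armed bandits over $N$ rounds, with oblivious losses in $[0,1]$ and unit switching costs. In a recent preprint, Gan (2026, Theorem 1) proves that for a universal constant $C$ and all $N\ge1$ and $k\ge2$,

$$
\mathcal V(N,k)\le C\,\frac{k^{1/3}N^{2/3}}{\log^{2/3}(2+N/k)} . \tag{4}
$$

We use (4) only in this section. A converse to Theorem 1 transfers it to blocking bandits.

**Proposition 7** *Let $\tau=qd$ and $T\ge\tau$. Then $R_T^\star\le4\tau\,\mathcal V\big(\lfloor T/\tau\rfloor,|\mathcal M|\big)+\tau$.*

**Proof** Cut time into $N=\lfloor T/\tau\rfloor$ cells of $q$ periods. The leftover rounds cost at most $\tau$. Let $g_c(V)\in[0,1]$ be the average loss of schedule $V$ in cell $c$. Draw independent fair bits $\omega_0,\dots,\omega_N$, put $\mu_c=(1-\omega_{c-1})\omega_c$, and call cell $c$ *marked* if $\mu_c=1$. Each cell is marked with probability $1/4$, and marked cells are never adjacent.

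Take any BSC algorithm $\mathbb B$ with action set $\mathcal M$ and horizon $N$. Let $V_c$ be its current action at the start of cell $c$, and put $V_0=V_1$. In cell $c$, run the greedy rule with target $V_c$. If the cell is marked, give $g_c(V_c)$ to $\mathbb B$ and let it choose its next action. Otherwise leave $\mathbb B$ idle.

Whenever $V_c=V_{c-1}$, cell $c$ follows $V_c$ exactly. This holds by Lemma 4 for $c>1$, and for $c=1$ because no arm is blocked initially. Every marked cell has $V_c=V_{c-1}$, so the required feedback is observed. It also follows that the loss in any cell $c$ is at most $\tau\big(g_c(V_{c-1})+\mathbb I\{V_c\ne V_{c-1}\}\big)$.

The schedule $V_{c-1}$ depends only on $\omega_0,\dots,\omega_{c-2}$ and the seed of $\mathbb B$, so it is independent of $\mu_c$. For the best schedule $V^\star$, this gives

$$
\mathbb E\big[g_c(V_{c-1})-g_c(V^\star)\big]=4\,\mathbb E\big[\mu_c\big(g_c(V_c)-g_c(V^\star)\big)\big].
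$$

Therefore

$$
R_T\le4\tau\,\mathbb E\sum_{c=1}^N\Big(\mu_c\big(g_c(V_c)-g_c(V^\star)\big)+\mathbb I\{V_c\ne V_{c-1}\}\Big)+\tau .
$$

Given the bits, $\mathbb B$ faces a fixed loss sequence: the $g_c$ of the marked cells, padded with zero vectors to length $N$. The expectation is thus at most the worst-case BSC regret of $\mathbb B$. Taking the infimum over $\mathbb B$ finishes the proof. ■

Corollary 3, Proposition 7, and (4) show that for every fixed $K>d\ge2$,

$$
R_T^\star=\Theta\big((T/\log T)^{2/3}\big)\qquad\text{as }T\to\infty,
$$

with constants depending on $K$ and $d$. The dependence on $T$ in Corollary 3 is therefore optimal. Proposition 7 treats every schedule as a separate action, so it does not replace the efficient algorithm of Theorem 6.

## 6. Conclusion

The hardness of learning periodic strategies is already present in the choice of when to play a single arm. That choice, together with a greedy rule for changing schedules, gives a short proof of the $T^{2/3}$ rate. We have not determined the optimal dependence on $K$ and $d$. Another question we leave open is whether the logarithmic saving of Section 5 can be achieved with running time and constants polynomial in $K$ and $d$.

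## Appendix A. Additional Related Work

The closest work is Cesa-Bianchi et al. (2026a). From it we take the plan of embedding about $d/2$ independent BSC instances in pairs of consecutive slots. We also take its use of a semi-bandit algorithm over matchings, batched as in Arora et al. (2012), and its insight that a transition can settle $K-d$ arms at a time. The contributions of the present paper are the single-arm encoding (2), the greedy rule, and Proposition 7.

Their reduction assumes that $d$ is even and divides $T$, and a footnote handles odd $d$ by asserting monotonicity in $d$. Theorem 1 needs neither assumption. In exchange, it allows one free switch per instance and loses a factor 3 where theirs loses a factor 2. Neither affects the rate.

Hiding a small gap under a shared random walk is an idea of Cesa-Bianchi et al. (2013). Dekel et al. (2014) made it work for bounded losses by introducing the parent function $\rho$ and charging the divergence to switches. Their analysis passes through an auxiliary law with no best action, compares clipped and unclipped regrets, and controls the whole path by a Gaussian tail bound and a union bound. The proof of Theorem 2 compares the two hypotheses directly and replaces the clipping analysis with (3). This permits steps of variance $1/h$ rather than order $1/h^2$, which accounts for the better power of the logarithm. That power is due to Gan (2026), who obtained it for any number of actions by refining the same walk. We claim no novelty for the rate in Theorem 2.

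Variants of the walk also give lower bounds for combinatorial bandits (Dong and Tan, 2024) and for feedback graphs (Cesa-Bianchi et al., 2026b). Blocking bandits in which the adversary also chooses the blocking times were studied by Bishop et al. (2020).

## Appendix B. Omitted Proofs

### B.1. Proof of Lemma 5

This is the standard analysis of the square-root regularizer used by Audibert et al. (2014).

Identify schedules with their incidence matrices. Their convex hull is the bipartite matching polytope $P$ of nonnegative $d\times K$ matrices with row sums 1 and column sums at most 1. Let $\psi(x)=-2\sum_e\sqrt{x(e)}$, where $e$ ranges over $[d]\times[K]$. Cauchy–Schwarz in each row gives $\sum_e\sqrt{x(e)}\le d\sqrt K$ on $P$.

With $\eta=\sqrt{2/N}$, let $x_b$ minimize

$$
F_b(x)=\psi(x)+\eta\sum_{c<b}\langle\hat z_c,x\rangle
$$

over $P$. All entries of $x_b$ are positive, because $P$ contains a positive matrix and the square root has infinite slope at zero. Sample $V_b$ with mean $x_b$, and form the conditionally unbiased estimate $\hat z_b(e)=z_b(e)V_b(e)/x_b(e)$. Each step solves a convex program in $dK$ variables and computes a Birkhoff–von Neumann decomposition, so the algorithm is efficient.

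Put $w(e)=\sqrt{x_b(e)}-\sqrt{x_{b+1}(e)}$. The Bregman divergence of $\psi$ from $x_b$ to $x_{b+1}$ is $\sum_e w(e)^2/\sqrt{x_b(e)}$. By first-order optimality of $x_b$, the difference $F_b(x_{b+1})-F_b(x_b)$ is at least this quantity. Also $x_{b+1}(e)\ge x_b(e)-2\sqrt{x_b(e)}\,w(e)$ and $\hat z_b\ge0$. Hence

$$
\begin{aligned}
F_{b+1}(x_{b+1})-F_b(x_b)&\ge\eta\langle\hat z_b,x_b\rangle+\sum_e\left(\frac{w(e)^2}{\sqrt{x_b(e)}}-2\eta\,\hat z_b(e)\sqrt{x_b(e)}\,w(e)\right)\\
&\ge\eta\langle\hat z_b,x_b\rangle-\eta^2\sum_e\hat z_b(e)^2\,x_b(e)^{3/2},
\end{aligned}
$$

where the last step minimizes each quadratic in $w(e)$. The final sum has conditional expectation at most $\sum_e\sqrt{x_b(e)}\le d\sqrt K$.

Sum over $b$, and use $F_1(x_1)\ge-2d\sqrt K$ and $F_{N+1}(x_{N+1})\le F_{N+1}(V)\le\eta\sum_b\langle\hat z_b,V\rangle$. Taking expectations gives

$$
\mathbb E\sum_{b=1}^N\big(z_b(V_b)-z_b(V)\big)\le\frac{2d\sqrt K}{\eta}+\eta Nd\sqrt K=2d\sqrt{2KN}. \qquad ■
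$$
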